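\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Scp}{\mathcal{S}_{\mathrm{cp}}}
\newcommand{\Sml}{\mathcal{S}_{\mathrm{ml}}}

\title{The Limits of Efficient Tensor Recovery from\\ Designed Quantized Measurements}
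\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings, images and sensor records often form low-rank tensors whose entries are seen only after noise and coarse quantization. Nonconvex estimators recover such tensors at the optimal statistical rate, while known efficient methods match this rate only under further assumptions. This paper studies what can be done efficiently when the measured entries may be chosen. Suppose that $m$ quantized measurements are allowed, at most $L$ of them at any one entry. We give a nonadaptive design and a polynomial-time algorithm that recover every bounded tensor of order $K$, side $n$ and multilinear rank $r$ with mean squared error $(rn+r^K)/m+r/\sqrt{mL}$, up to logarithmic factors. No incoherence, conditioning or signal strength is assumed. The first term is necessary for all procedures. We prove that the second term is necessary for all low-degree procedures, under every design, even an adaptive one. Thus, at fixed rank, the minimax rate is attained efficiently up to $m\approx Ln^2$ measurements, and no design lets a low-degree procedure attain it beyond that point.
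\end{abstract}

\section{Introduction}
A rating records a preference on a scale of a few levels, and an inexpensive sensor may report a single bit. When such data are indexed by several attributes, for example user, item and context, they are commonly modeled as noisy and quantized entries of a low-rank tensor. The collector often has some control over which entries are measured. It is therefore natural to ask how a measurement budget should be spent, and how accurately the tensor can then be recovered by an efficient algorithm.

The statistical side of this question has been studied at length. Ref.~\cite{DPBW14} introduces one-bit matrix completion, and \cite{GPY19} extends it to tensors through a norm that is not known to be efficiently computable. Wang, Wang and Xiong \cite{WWX19} consider multi-level measurements of a bounded tensor of order $K$, side $n$ and CP rank $r$. When every entry is measured once, their bound on the mean squared error of the maximum likelihood estimator is $O(r^2/n^{K-1})$. Refs.~\cite{WL20,LW20} show that this dependence on $n$ is optimal, and \cite{LW20} also treats missing data. These bounds require a good solution of a nonconvex problem. The accompanying algorithms are not guaranteed to find one, and the algorithm of \cite{WWX19} is only shown to reach a critical point.

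Efficient methods have weaker guarantees. Under uniform sampling they need about $n^{K/2}$ measurements \cite{BM16,MS18}, and improving on this is tied to conjecturally hard random XOR problems \cite{BM16,FR19}. Refs.~\cite{XYZ21,CLPC22,HWZ22} reach the statistical rate, but only for well-conditioned tensors whose weakest component is strong enough. Adaptive or structured sampling reduces the number of measurements to nearly linear in $n$ \cite{KS13,Zhang19,HIKW24}. Most recently, the wedge sampling of Luo, Ma, Stephan and Zhu \cite{LMSZ26} does so by measuring pairs of entries on a common fiber, which suggests that the computational barrier belongs to uniform sampling. These designs are also analyzed under assumptions on incoherence, conditioning or the sampled subtensors. To our knowledge, it has remained open whether any design gives the minimax rate in polynomial time over the whole class of \cite{WWX19}, and whether some barrier survives every design.

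This paper addresses both questions. For $m$ measurements, at most $L$ of them at any one entry, the answer is governed by
\begin{equation}\label{rate}
\Rs+\Rc,\qquad \Rs=\frac{rn+r^K}{m},\qquad \Rc=\frac{r}{\sqrt{mL}}.
\end{equation}
We give a nonadaptive design and a polynomial-time algorithm with mean squared error $\tilde O(\Rs+\Rc)$\footnote{The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(mn)$.} for every bounded tensor of multilinear rank at most $r$. This covers all $m$ and $L$, including the case $L=1$ of \cite{WWX19}. The term $\Rs$ is the statistical limit. Moreover, we prove that $\Rc$ cannot be avoided by low-degree procedures, a standard model of efficient computation in statistics \cite{KWB22,SW22}. The lower bound allows each measurement to depend on all earlier answers. Its closest predecessor is the work of Mardia, Verchand and Wein \cite{MVW24} on planted cliques, which covers all nonadaptive query patterns and leaves adaptive ones open.

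Section~\ref{sec:form} describes the model. Section~\ref{sec:main} states the error bounds and compares them with earlier work. Section~\ref{sec:alg} presents the design and the algorithm, and Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

\subsection{Notation and preliminaries}
Matrices are written in boldface and tensors in calligraphic letters. All tensors have size $n_1\times\dots\times n_K$, where $K\ge3$ is fixed. We set
\[
n=\max_k n_k,\qquad N=n_1n_2\cdots n_K,\qquad h=\log(emn).
\]
The entry of $\X$ at $I=(i_1,\dots,i_K)$ is $\X_I$. The mode-$k$ matricization $\mathbf{X}_{(k)}$ has the mode-$k$ fibers of $\X$ as its columns. The symbol $\circ$ is the outer product. We use the normalized quantities
\[
\langle\X,\X'\rangle=\frac1N\sum_I\X_I\X'_I,\qquad \|\X\|_2=\frac{\|\X\|_F}{\sqrt N},\qquad \bS_k(\X)=\frac1N\mathbf{X}_{(k)}\mathbf{X}_{(k)}^T ,
\]
so that $\tr\bS_k(\X)=\|\X\|_2^2$. Plain $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a fiber $y\in\mathbb{R}^{n_k}$, we put $|y|=\|y\|/\sqrt{n_k}$. For a symmetric matrix, $\Diag(\cdot)$ is its diagonal part and $(\cdot)_+$ is its positive semidefinite part. Scalar functions act on tensors entrywise.

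A tensor has multilinear rank at most $r$ if each $\mathbf{X}_{(k)}$ has rank at most $r$. It has CP rank at most $r$ if it is a sum of $r$ outer products. The second property implies the first.

\section{Problem formulation}\label{sec:form}
The unknown tensor $\X^*$ belongs to
\[
\Sml=\{\X:\ \|\X\|_\infty\le\alpha,\ \X\text{ has multilinear rank at most }r\}.
\]
Let $\Scp\subseteq\Sml$ consist of the tensors of CP rank at most $r$. This is the class studied in \cite{WWX19}.

A measurement of entry $I$ adds fresh noise with known distribution function $\Phi$ to $\X^*_I$. It then reports which of the $W\ge2$ intervals with boundaries $-\infty=\omega_0^*<\omega_1^*<\dots<\omega_W^*=\infty$ contains the sum. Level $l$ thus has probability $f_l(\X^*_I)$, where
\[
f_l(x)=\Phi(\omega^*_l-x)-\Phi(\omega^*_{l-1}-x).
\]
We assume that $\Phi$ has a positive and continuously differentiable density, as in the probit and logistic models. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $K$, $\alpha$, $\Phi$ and the boundaries.

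Let $m$ and $L$ be positive integers with $m\le LN$. Consider a hidden table $Y$ with $LN$ independent cells, in which $Y_{I,j}$ is the $j$-th potential measurement of entry $I$. An \emph{$(m,L)$-procedure} reads at most $m$ cells and outputs a tensor $\hat\X$. It may be randomized, and it may choose each cell after seeing the earlier ones. It is \emph{nonadaptive} if it chooses all cells in advance. A nonadaptive procedure with $L=1$ simply chooses the observation set $\Omega$ of \cite{WWX19}. The \emph{risk} at $\X^*$ is $\E\|\hat\X-\X^*\|_2^2$. We ask for the smallest worst-case risk that an efficient $(m,L)$-procedure can have.

Our algorithm uses only whether a measurement exceeds the lowest level. This event has probability $\psi(\X^*_I)$, where
\[
\psi(x)=1-\Phi(\omega_1^*-x).
\]
Hence it needs no boundary except $\omega_1^*$. If $\omega^*_1\in[-\alpha,\alpha]$ is also unknown, one applies it to $\X^*-\omega_1^*$ with first boundary zero, rank $r+1$ and entry bound $2\alpha$. This recovers $\X^*$ up to a common shift of the tensor and the boundaries, which has no effect on the data.

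\section{Tensor recovery from designed measurements}\label{sec:main}
We first state the upper bound.

\begin{theorem}\label{thm:upper}
There is a nonadaptive $(m,L)$-procedure, running in time polynomial in $N$ and $m$, such that for every $\X^*\in\Sml$,
\begin{equation}\label{upper}
\|\hat\X-\X^*\|_2^2\le C h^{2K+6}\Big(\frac{rn+r^K}{m}+\frac{r}{\sqrt{mL}}\Big)
\end{equation}
with probability at least $1-1/m$, and also in expectation.

More generally, suppose that the cells are independent with $P(Y_{I,j}>1)=\mathcal{P}_I$, where $\|\mathcal{P}-\psi(\X^*)\|_2^2\le\kappa$ for a known $\kappa$. Then (\ref{upper}) holds with $C\kappa$ added to its right-hand side.
\end{theorem}

The second statement covers approximately low-rank tensors. It also covers gross errors in a fraction $\kappa$ of the entries, provided that they are fixed before the design is drawn. The next theorem, whose proof is standard, identifies the first term of (\ref{upper}) as the statistical limit.

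\begin{theorem}\label{thm:stat}
Let $r\le\min_k n_k$. Every $(m,L)$-procedure has worst-case risk at least $c\min(1,\Rs)$ over $\Sml$, and at least $c\min(1,rn/m)$ over $\Scp$. Without a limit on computation, a nonadaptive $(m,L)$-procedure has risk at most $Ch\Rs$ throughout $\Sml$.
\end{theorem}

To show that the second term is needed, we restrict the computation.

\begin{defi}
An $(m,L)$-procedure has \emph{degree at most $D$} if each entry of $\E[\hat\X\mid Y]$, the output averaged over the procedure's own randomness, is a sum of functions that each depend on at most $D$ cells of $Y$.
\end{defi}

This includes every nonadaptive design followed by an estimator that is a polynomial of degree $D$, with arbitrary coefficients. It also includes adaptive schemes of the following kind. In each of $q$ rounds, cells are drawn independently from chosen distributions. The sampling probabilities and the final output are sums of functions of at most $D_0$ earlier pairs of a cell and its value. Averaging over the rounds in reverse order shows that the degree is at most $qD_0^q$.

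A \emph{sign tensor} is an outer product of $K$ vectors with entries $\pm1$.

\begin{theorem}\label{thm:low}
Let $r\le\min_k n_k$, $r^4\le mL$ and $1\le D\le m$. For a sufficiently small constant $c$, set
\begin{equation}\label{rho}
\rho^2=\frac{c}{D^{K/2+1}\,h\,\sqrt{mL}}.
\end{equation}
Every $(m,L)$-procedure of degree at most $D$, adaptive or not, has risk at least $r\rho^2/4$ at some $\X^*\in\Scp$. One can take $\X^*$ to be $\rho$ times a sum of at most $r$ sign tensors.
\end{theorem}

If $r^4>mL$, then $\Rc\le r^3/m\le\Rs$. Theorems~\ref{thm:stat} and~\ref{thm:low} therefore show that every procedure of polylogarithmic degree has worst-case risk $\tilde\Omega(\min(1,\Rs+\Rc))$ over $\Sml$. The same holds over $\Scp$ when $r^{K-1}\le n$. This matches Theorem~\ref{thm:upper} in all four parameters $r$, $n$, $m$ and $L$. To beat $\Rc$ by a power of $m$, the degree must itself be a power of $m$.

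In the comparisons below, all sides equal $n$ and $r^{K-1}\le n$.

\paragraph{Location of the computational gap}
The term $\Rc$ overtakes $\Rs$ at $m\approx Ln^2$. Suppose that entries cannot be measured twice. Then the minimax rate $rn/m$ is attained in polynomial time for all $m$ up to $n^2$, whatever the order $K$. Beyond $n^2$, the statistical error keeps decreasing as $1/m$, while the error of low-degree procedures decreases only as $1/\sqrt m$.

\paragraph{Improvement over maximum likelihood}
Take the budget $m=n^K$ of \cite{WWX19}. With $L=n^{K-2}$, Theorem~\ref{thm:upper} gives error $\tilde O(r/n^{K-1})$ in polynomial time, against the bound $O(r^2/n^{K-1})$ for the global optimum in \cite{WWX19}. With $L=1$, the upper and lower bounds meet at $r/n^{K/2}$, the familiar scale of tensor principal component analysis \cite{RM14,KWB22}. Allowing repetitions hardly changes the statistical limit, but it removes the computational barrier.

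\paragraph{Improvement over existing efficient methods}
For $K=3$ and uniform sampling, \cite{FR19} obtains error $\tilde O(r^2n^{3/2}/m)$ for tensors with orthogonal components. By choosing the entries, Theorem~\ref{thm:upper} obtains $\tilde O(rn/m+r/\sqrt m)$ with $L=1$ for all bounded tensors of rank $r$. Compared with wedge sampling \cite{LMSZ26}, it removes the dependence on incoherence, the condition number and the signal-to-noise ratio, and it handles quantization. Theorem~\ref{thm:low} shows that no other design can do substantially better at low degree.

\paragraph{Relation to the matrix case}
For $K=2$, the constraint $m\le LN$ reads $m\le Ln^2$, so $\Rc$ never dominates. Formula (\ref{rate}) thus reduces to the usual matrix rate $rn/m$.

\section{Multi-precision fiber descent}\label{sec:alg}
This section describes the procedure of Theorem~\ref{thm:upper}, which we call Multi-Precision Fiber Descent (MPFD). Each round estimates the current residual well enough to know its inner product with every low-rank tensor, and then takes a gradient step. The residual may be concentrated on a few fibers or spread thinly over all of them. We therefore read many fibers coarsely and a few fibers accurately. From these readings we seek only an upper bound of small trace on each Gram matrix of the residual, which requires no spectral gap.

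The gradient step follows the GLM-tron \cite{KKKS11}. Reading at several accuracies is in the spirit of precision sampling \cite{AKO11}. Products along a fiber and removal of the diagonal are used in \cite{MS18,CLPC22,LMSZ26}.

\subsection{Parameters}
We may assume $L\le m$, since lowering $L$ to $m$ at most doubles (\ref{rate}). Choose constants with $0<\gamma\le\dot\psi\le\beta/2$ on $[-\alpha,\alpha]$, and set
\begin{gather*}
\mu=\frac{\gamma}{8\beta^2},\qquad \eta=\frac{\gamma}{8(4K+5)\beta},\qquad T=\Big\lceil\frac{h}{\mu\gamma}\Big\rceil,\qquad e_t^2=\alpha^2(1-\mu\gamma)^t,\\
r_1=\lceil r/\eta^2\rceil,\qquad r_*=r+Tr_1,\qquad Q=T(2K\lceil\log_2m\rceil+2K+1),\qquad b=\frac{m}{2Q}.
\end{gather*}
The design has at most $Q$ passes, each of expected size at most $b$. There are two cases.
\begin{itemize}
\item \emph{Case A: $L\ge Q$.} Set $\ell_*=\lfloor L/Q\rfloor$ and $p=1$.
\item \emph{Case B: $L<Q$.} Set $\ell_*=1$ and $p=\eta^2/(16T)$.
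\end{itemize}
Let $\ell_0=\max(1,\lfloor b/N\rfloor)$, which is at most $\ell_*$ because $m\le LN$. Define
\[
\ell_j=\min(2^j\ell_0,\ell_*),\qquad \pi_j=\min\Big(1,\frac{b}{\ell_jN}\Big),\qquad 0\le j\le J,
\]
where $J\le\lceil\log_2m\rceil$ is the first index with $\ell_J=\ell_*$. In Case B, $J=0$. These definitions give
\begin{equation}\label{basic}
b/2\le\pi_j\ell_jN\le b,\qquad \ell_*\ge \frac{L}{2Q},\qquad \text{and either }\pi_0=1\text{ or }\ell_0=1 .
\end{equation}
For sufficiently large constants $C_1,C_2,C_3$, chosen in this order, set
\[
\zeta_j=C_1\sqrt{\frac{h}{\ell_j}},\qquad \bar\lambda=\frac{C_2h^2}{p^2}\Big(\frac nb+\frac1{\sqrt{b\ell_*}}\Big),\qquad \delta=\frac{C_3h}{p\sqrt b}.
\]

\subsection{The design}
Each of the $T$ rounds has a fiber stage followed by an entry stage. In a fiber stage, for every mode $k$ and level $j$, each mode-$k$ fiber is selected independently with probability $\pi_j$. Its entries receive $\ell_j$ \emph{main} measurements and, if $J\ge1$, another $\ell_j$ \emph{pilot} measurements. In an entry stage, each entry is selected independently with probability $\pi_0$ and receives $\ell_0$ measurements.

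Only \emph{open} entries are actually measured. In Case A, all entries are open and all measurements are fresh, so each entry is measured at most $Q\ell_*\le L$ times. In Case B, we draw independent sets $\Lambda_1,\dots,\Lambda_{2T}$, each containing every entry independently with probability $p$. The entries open in stage $s$ are those of $\Lambda_s\setminus(\Lambda_1\cup\dots\cup\Lambda_{s-1})$. Fibers that cross within a stage share one measurement. Hence no entry is measured twice in Case B.

The design does not depend on the data, and its expected size is at most $Qb=m/2$. We redraw it until its size is at most $m$.

\subsection{The iteration}
Let $\Pi$ clip entries to $[-\alpha,\alpha]$. Given the iterate $\X^t$, put
\[
\epsilon=\beta e_t,\qquad \lambda=\eta^2\epsilon^2/r_* .
\]
The \emph{reading} of an open entry $I$ from $\ell$ measurements is $p^{-1}(\bar B-\psi(\Pi\X^t_I))$, where $\bar B$ is the fraction of these measurements that exceed the lowest level. The reading of an entry that is not open is zero.

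Fix a mode $k$. For a fiber $z$ selected at level $j$, let $y_z$ and $\tilde y_z$ be its vectors of main and pilot readings. The fiber is \emph{kept} if
\begin{equation}\label{keep}
2\zeta_j<|\tilde y_z|\le4\zeta_{j-1},
\end{equation}
where the left condition is dropped for $j=J$ and the right one for $j=0$. Define
\begin{equation}\label{Gamma}
\mathbf{S}_j=\frac1{\pi_jN}\sum_{z\text{ kept at level }j}y_zy_z^T,\qquad
\bG_k=4\sum_{j<J}\mathbf{S}_j+4\big(\mathbf{S}_J-\Diag(\mathbf{S}_J)-2\bar\lambda\bI\big)_+ .
\end{equation}

Let $\mathfrak{B}_k$ be the union of an orthonormal eigenbasis of $\bG_k$ and the standard basis of $\mathbb{R}^{n_k}$. An \emph{atom} is a tensor $\phi=\sqrt N\,v_1\circ\dots\circ v_K$ with $v_k\in\mathfrak{B}_k$. There are at most $2^KN$ atoms, and each has $\|\phi\|_2=1$. From the readings $y_I$ of the entry stage, we compute
\begin{equation}\label{coef}
\hat c_\phi=\frac1{\pi_0N}\sum_{I\text{ selected}}y_I\,\phi_I\,\boldsymbol{1}_{[|\phi_I|\le\sqrt b]} .
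\end{equation}
We then find tensors $\mathcal{H},\mathcal{E}$ and diagonal matrices $\mathbf{D}_k\succeq0$ such that
\begin{equation}\label{sdp}
\begin{gathered}
\|\mathcal{H}\|_2\le\epsilon,\qquad \|\mathcal{E}\|_2\le\eta\epsilon,\qquad |\langle\mathcal{H}+\mathcal{E},\phi\rangle-\hat c_\phi|\le\delta\quad\text{for all atoms }\phi,\\
\bS_k(\mathcal{H})\preceq\bG_k+\mathbf{D}_k+\lambda\bI,\qquad \tr\mathbf{D}_k\le18\epsilon^2\quad\text{for all }k.
\end{gathered}
\end{equation}
The matrices $\mathbf{D}_k$ and the standard basis vectors account for residuals concentrated on a few slices, which (\ref{Gamma}) may miss.

\begin{algorithm}[h]
\caption{Multi-Precision Fiber Descent (MPFD)}
\begin{algorithmic}[1]
\STATE Draw the design and take all measurements. Set $t=0$, $\X^0=0$, and $V_k=\{0\}$ for all $k$.
\WHILE{$e_t^2>C_4\big(h^{2K+6}(\Rs+\Rc)+\kappa\big)$}
\STATE Compute (\ref{Gamma}) and (\ref{coef}) from the measurements of the next round.
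\STATE Solve (\ref{sdp}). If it is infeasible, leave the loop.
\STATE Set $\mathcal{F}=\mathcal{H}+\gamma(\Pi\X^t-\X^t)$.
\STATE For each $k$, enlarge $V_k$ by the $\min(r_1,n_k)$ leading left singular vectors of $\mathbf{F}_{(k)}$.
\STATE Let $\mathsf{P}$ be the orthogonal projection onto $V_1\otimes\dots\otimes V_K$. Set $\X^{t+1}=\X^t+\mu\,\mathsf{P}\mathcal{F}$ and increase $t$ by one.
\ENDWHILE
\RETURN $\hat\X=\Pi\X^t$.
\end{algorithmic}
\end{algorithm}

Here $C_4\ge\alpha^2$ is a sufficiently large constant, and $\kappa=0$ in the exact model. Since $e_T^2\le\alpha^2/m$, at most $T$ rounds are executed. By Schur complements, (\ref{sdp}) is a bounded semidefinite feasibility problem of size polynomial in $N$. As usual, it and the eigenvalue problems are solved to inverse polynomial accuracy, which affects only constants. MPFD thus runs in polynomial time.

\section{Conclusion and discussion}\label{sec:conc}
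This paper shows that every bounded low-rank tensor can be recovered in polynomial time from designed quantized measurements, with error $\tilde O((rn+r^K)/m+r/\sqrt{mL})$. The first term cannot be improved by any procedure, and the second cannot be improved by any low-degree procedure. In both cases, adaptivity gains at most logarithmic factors.

Theorem~\ref{thm:low} is unconditional, but it covers a restricted class. It is evidence, not a proof, of hardness for all polynomial-time algorithms, and the general conjecture that links the two has counterexamples \cite{HW21,Mao26}. For CP rank with $r^{K-1}>n$, we do not know whether the term $r^K/m$ can be removed efficiently. Our constants deteriorate as the noise becomes small relative to $\alpha$, as in \cite{WWX19}. We have not optimized the logarithmic factors or tested MPFD numerically.

\section*{Appendix}
\setcounter{subsection}{0}
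\subsection{Supporting lemmas used in the proof of Theorem 1}
We analyze the design without the redrawing step. By Markov's inequality, redrawing conditions on an event of probability at least $1/2$, so it at most doubles any failure probability. ``With high probability'' means with probability at least $1-e^{-Ah}$, where $A$ is a constant that can be made as large as needed by enlarging the other constants. Note that $\log N\le Kh$.

Lemma~\ref{lem:tools} collects standard facts. A centered variable $\xi$ has variance proxy $\nu^2$ if $\E e^{\theta\xi}\le e^{\theta^2\nu^2/2}$ for all $\theta$.

\begin{lemma}\label{lem:tools}
For $u\ge1$, each of (a)--(c) holds with probability at least $1-e^{-u}$.

(a) If $\xi_i\in[0,R]$ are independent, then $\sum\xi_i\le2\E\sum\xi_i+CRu$.

(b) If $\mathbf{B}_i\succeq0$ are independent $d\times d$ matrices of norm at most $R$, then $\E\sum\mathbf{B}_i\preceq2\sum\mathbf{B}_i+8R(u+\log d)\bI$.

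(c) Let $\bZ\in\mathbb{R}^{d\times d'}$ have independent centered entries with variance proxy $\nu^2$, and let $\bP$ be a fixed orthogonal projection of rank at most $d$. Then
\[
\|\bZ\bP\|^2\le C\nu^2(d+u),\qquad \|\bZ\bZ^T-\E\bZ\bZ^T\|\le C\nu^2\big(\sqrt{d'(d+u)}+d+u\big).
\]

(d) Any set of tensors with multilinear rank at most $q$ and $\|\X\|_2\le2\alpha$ contains an $(mN)^{-1}$-net in $\|\cdot\|_2$ of size at most $\exp(Ch(qn+q^K))$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from Bernstein's inequality.

For (b), let $\mathbf{M}=\E\sum\mathbf{B}_i$ and $s=8R(u+\log d)$. Add deterministic positive semidefinite summands of norm at most $R$ whose sum is $s\bI$, and conjugate all summands by $(\mathbf{M}+s\bI)^{-1/2}$. The new sum has mean $\bI$, and its summands have norm at most $R/s$. By the matrix Chernoff bound \cite[Thm.~1.1]{Tropp12}, its least eigenvalue is below $1/2$ with probability at most $de^{-s/(8R)}=e^{-u}$. Undoing the conjugation gives (b).

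For (c), fix unit vectors $x$ and $x'$. Then $x^T\bZ x'$ has variance proxy $\nu^2$. Also, $\|\bZ^Tx\|^2$ is a sum of $d'$ independent squares of variables with this proxy, so Bernstein's inequality for subexponential variables applies. Take union bounds over $1/4$-nets, of size at most $9^d$, of the unit spheres of $\mathbb{R}^d$ and of the range of $\bP$; see \cite[Secs.~2.8 and~4.4]{Vershynin18}.

For (d), write each tensor as a core with at most $q^K$ entries multiplied by $K$ orthonormal factors with at most $qn$ entries each. Discretize the core in Frobenius norm and the factors in spectral norm, to relative accuracy $c/(mN)$. Keep one member of the set from each resulting cell.
\end{IEEEproof}

Write $\G(\X)=\mathcal{P}-\psi(\Pi\X)$, where $\mathcal{P}=\psi(\X^*)$ in the exact model. Its entries lie in $[-1,1]$. In a given round, put $\G=\G(\X^t)$. Let $\G'$ and $\G''$ be obtained from $\G$ by setting to zero the entries in all sets $\Lambda_s$ that precede the fiber stage and the entry stage, respectively. In Case A, $\G'=\G''=\G$.

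Condition on everything before a stage. The readings of one pass are then independent across entries. Their means are the entries of $\G'$ in a fiber stage and of $\G''$ in an entry stage. They are bounded by $1/p$. By Hoeffding's lemma, a centered reading from $\ell$ measurements has variance proxy $1/(p^2\ell)$.

Lemma~\ref{lem:mask} shows that the entries lost in Case B carry little of the residual.

\begin{lemma}\label{lem:mask}
In Case B, let $\Lambda=\bigcup_s\Lambda_s$. With high probability, every $\X$ with multilinear rank at most $r_*$ and $\|\X\|_2\le2\alpha$ satisfies
\[
\|\boldsymbol{1}_\Lambda\,\G(\X)\|_2\le\frac\eta2\|\G(\X)\|_2+C\sqrt{h(r_*n+r_*^K)/N}.
\]
\end{lemma}
\begin{IEEEproof}
Each entry lies in $\Lambda$ independently with probability at most $2Tp=\eta^2/8$. For a fixed $\X$, Lemma~\ref{lem:tools}(a) gives $\|\boldsymbol{1}_\Lambda\G(\X)\|_2^2\le\frac{\eta^2}{4}\|\G(\X)\|_2^2+Cu/N$. Take $u=Ch(r_*n+r_*^K)$ and a union bound over the net of Lemma~\ref{lem:tools}(d). The bound extends to all $\X$ because $\G(\cdot)$ is $\beta$-Lipschitz.
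\end{IEEEproof}

Lemma~\ref{lem:fiber} is the main step. It shows that the fiber stage bounds each Gram matrix from above.

\begin{lemma}\label{lem:fiber}
Condition on everything before a fiber stage. Suppose that $\|\G'\|_2\le\epsilon$ and $\bar\lambda\le\epsilon^2$. With high probability, for each $k$ there is a diagonal matrix $\mathbf{D}^*_k\succeq0$ such that
\[
\bS_k(\G')\preceq\bG_k+\mathbf{D}^*_k+17(J+1)\bar\lambda\bI,\qquad \tr\mathbf{D}^*_k\le18\epsilon^2,\qquad \tr\bG_k\le48(J+1)\epsilon^2 .
\]
\end{lemma}
\begin{IEEEproof}
Fix $k$, and let $g_z$ be the mode-$k$ fibers of $\G'$. Partition them into the classes
\[
F_j=\{z:\ 3\zeta_j<|g_z|\le3\zeta_{j-1}\},\qquad 0\le j\le J,
\]
with the same conventions as in (\ref{keep}). Let $\mathbf{M}_j=N^{-1}\sum_{z\in F_j}g_zg_z^T$, so that $\bS_k(\G')=\sum_j\mathbf{M}_j$.

\emph{Step 1: the kept fibers.} If $J\ge1$, we are in Case A. With high probability, every pilot and main reading at level $j$ is then within $\zeta_j$ of its mean. This has three consequences, all of which are trivial when $J=0$:
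\begin{itemize}
\item every fiber of $F_j$ that is selected at level $j$ is kept;
\item for $j\ge1$, a kept fiber has $|g_z|\le5\zeta_{j-1}$;
\item for $j<J$, a kept fiber has $|g_z|>\zeta_j$, and hence $|y_z|\le2|g_z|$.
\end{itemize}

\emph{Step 2: the selection.} Fix $j$. Put $a_z=g_z/\sqrt{\pi_jN}$, and let $\bA$ have as columns the $a_z$ of the kept fibers. We claim that with high probability
\begin{equation}\label{select}
\mathbf{M}_j\preceq2\bA\bA^T+\bar\lambda\bI,\qquad \tr\bA\bA^T\le2\epsilon^2+\bar\lambda\le3\epsilon^2 .
\end{equation}
If $\pi_j=1$, this follows directly from Step 1. Otherwise, call $z$ eligible if $j=0$ or $|g_z|\le5\zeta_{j-1}$. By (\ref{basic}), $\|a_z\|^2\le2n\ell_j|g_z|^2/b$. For an eligible fiber this is at most $Cnh/b$. Indeed, $\ell_j\le2\ell_{j-1}$ when $j\ge1$, while $\ell_0=1$ and $|g_z|\le1$ when $j=0$. Apply Lemma~\ref{lem:tools}(b) to the selected fibers of $F_j$, and Lemma~\ref{lem:tools}(a) to the selected eligible fibers. The errors are at most $Cnh^2/b\le\bar\lambda$. By Step 1, the kept set lies between these two sets, which proves (\ref{select}).

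\emph{Step 3: the noise.} Condition on the selection and the pilot readings. Then $\mathbf{S}_j=(\bA+\bZ)(\bA+\bZ)^T$, where $\bZ$ has independent centered entries with variance proxy $1/(p^2\ell_j\pi_jN)\le2/(p^2b)$. Let $\bP$ project onto the row space of $\bA$. By Lemma~\ref{lem:tools}(a), at most $2b/(\ell_*n_k)+Ch$ fibers are selected at level $J$, with high probability. Lemma~\ref{lem:tools}(c) with $d=n_k$ therefore gives, with high probability,
\begin{equation}\label{noise}
\|\bZ\bP\|^2\le\bar\lambda/4,\qquad\text{and for }j=J,\quad\|\bZ\bZ^T-\E\bZ\bZ^T\|\le\bar\lambda/2 .
\end{equation}

\emph{Step 4: levels $j<J$.} Since $\bA=(\bA+\bZ)\bP-\bZ\bP$, we have $\bA\bA^T\preceq2\mathbf{S}_j+\bar\lambda\bI$. By (\ref{select}) and Step 1,
\[
\mathbf{M}_j\preceq4\mathbf{S}_j+3\bar\lambda\bI,\qquad \tr\mathbf{S}_j\le4\tr\bA\bA^T\le12\epsilon^2 .
\]

\emph{Step 5: level $J$.} Let $\mathbf{B}=\mathbf{S}_J-\E\bZ\bZ^T$. Because $\bA=\bA\bP$,
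\[
\pm(\bA\bZ^T+\bZ\bA^T)\preceq\tfrac12\bA\bA^T+2\bZ\bP\bZ^T .
\]
Together with (\ref{noise}), this gives $\tfrac12\bA\bA^T-\bar\lambda\bI\preceq\mathbf{B}\preceq\tfrac32\bA\bA^T+\bar\lambda\bI$. The matrix $\E\bZ\bZ^T$ is diagonal, so $\mathbf{O}=\mathbf{S}_J-\Diag(\mathbf{S}_J)$ equals $\mathbf{B}-\Diag(\mathbf{B})$. Hence
\[
\mathbf{O}-2\bar\lambda\bI\preceq\tfrac32\bA\bA^T,\qquad \tfrac12\bA\bA^T\preceq\mathbf{O}+\tfrac32\Diag(\bA\bA^T)+2\bar\lambda\bI .
\]
The first inequality and the monotonicity of eigenvalues give $\tr(\mathbf{O}-2\bar\lambda\bI)_+\le\tfrac92\epsilon^2$. The second inequality and (\ref{select}) give
\[
\mathbf{M}_J\preceq4(\mathbf{O}-2\bar\lambda\bI)_++6\Diag(\bA\bA^T)+17\bar\lambda\bI .
\]
Set $\mathbf{D}_k^*=6\Diag(\bA\bA^T)$ and sum over the levels.
\end{IEEEproof}

Lemma~\ref{lem:atom} controls the entry stage.

\begin{lemma}\label{lem:atom}
Condition on everything before an entry stage. With high probability, $|\hat c_\phi-\langle\G'',\phi\rangle|\le\delta$ for all atoms $\phi$.
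\end{lemma}
\begin{IEEEproof}
The conditioning fixes the atoms. The bias of $\hat c_\phi$ is at most $N^{-1}\sum_I|\phi_I|\boldsymbol{1}_{[|\phi_I|>\sqrt b]}\le1/\sqrt b$. If $\pi_0=1$, then $\hat c_\phi-\E\hat c_\phi$ has variance proxy $1/(p^2\ell_0N)\le2/(p^2b)$. Otherwise $\pi_0N=b$, and $\hat c_\phi$ is a sum of independent terms bounded by $1/(p\sqrt b)$, with total variance at most $1/(p^2b)$. Bernstein's inequality then applies. In both cases, a union bound over the atoms finishes the proof.
\end{IEEEproof}

Lemma~\ref{lem:det} converts bounds on Gram matrices and atoms into a bound against all low-rank tensors.

\begin{lemma}\label{lem:det}
For each $k$, let $\mathbf{T}_k=\sum_{v\in\mathfrak{B}_k}w_{k,v}vv^T$, where $w_{k,v}\ge0$ and $\sum_vw_{k,v}\le\tau$. Suppose that $\bS_k(\mathcal{A})\preceq4(\mathbf{T}_k+\lambda\bI)$ for all $k$, and that $|\langle\mathcal{A}',\phi\rangle|\le2\delta$ for all atoms. Then every $\Delta$ of multilinear rank at most $r_*$ satisfies
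\[
|\langle\mathcal{A},\Delta\rangle|\le\Big(2K\sqrt{r_*\lambda}+2\delta(\tau/\lambda)^{K/2}+\|\mathcal{A}-\mathcal{A}'\|_2\Big)\|\Delta\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\bR_k=\mathbf{T}_k(\mathbf{T}_k+\lambda\bI)^{-1}$ act on mode $k$, and let $\mathsf{R}=\bR_1\cdots\bR_K$. Each $\bR_k$ is a symmetric contraction, and
\[
(\bI-\bR_k)\bS_k(\mathcal{A})(\bI-\bR_k)\preceq4\lambda^2(\mathbf{T}_k+\lambda\bI)^{-1}\preceq4\lambda\bI .
\]
Write $\Delta-\mathsf{R}\Delta=\sum_k(\bI-\bR_k)\Delta_k$ with $\Delta_k=\bR_1\cdots\bR_{k-1}\Delta$. The tensor $\Delta_k$ has mode-$k$ rank at most $r_*$ and norm at most $\|\Delta\|_2$. Duality between the spectral and nuclear norms of matrices gives $|\langle\mathcal{A},\Delta-\mathsf{R}\Delta\rangle|\le2K\sqrt{r_*\lambda}\|\Delta\|_2$. Also, $|\langle\mathcal{A}-\mathcal{A}',\mathsf{R}\Delta\rangle|\le\|\mathcal{A}-\mathcal{A}'\|_2\|\Delta\|_2$.

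It remains to bound $\langle\mathcal{A}',\mathsf{R}\Delta\rangle$. For $v\in\mathfrak{B}_k$, put $\tilde v=(\mathbf{T}_k+\lambda\bI)^{-1}v$, so that $\bR_k=\sum_vw_{k,v}v\tilde v^T$. Index the atoms by tuples $(v_1,\dots,v_K)$, and put $w_\phi=\prod_kw_{k,v_k}$ and $\tilde\phi=\sqrt N\,\tilde v_1\circ\dots\circ\tilde v_K$. Then
\[
\langle\mathcal{A}',\mathsf{R}\Delta\rangle=\sum_\phi w_\phi\langle\mathcal{A}',\phi\rangle\langle\tilde\phi,\Delta\rangle .
\]
We have $\sum_\phi w_\phi\le\tau^K$. Since $\sum_vw_{k,v}\tilde v\tilde v^T=\mathbf{T}_k(\mathbf{T}_k+\lambda\bI)^{-2}\preceq\bI/\lambda$, we also have $\sum_\phi w_\phi\langle\tilde\phi,\Delta\rangle^2\le\lambda^{-K}\|\Delta\|_2^2$. The Cauchy--Schwarz inequality gives the remaining term.
\end{IEEEproof}

\subsection{Proof of Theorem 1}
\begin{IEEEproof}
The definitions give $r_*\le Crh$, $J\le Ch$, $Q\le Ch^2$ and $1/p\le Ch$. Consequently,
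\[
\bar\lambda\le Ch^6\Big(\frac nm+\frac1{\sqrt{mL}}\Big),\qquad \delta^2\le\frac{Ch^6}{m},
\]
and $N\ge m/Q$ in Case B. Put $\tau=66(J+1)\epsilon^2$, so that $\tau/\lambda\le Crh^2$. If $C_4$ is large enough, the loop condition ensures that in every executed round
\begin{equation}\label{cond}
17(J+1)\bar\lambda\le\lambda\le\epsilon^2,\qquad \delta(\tau/\lambda)^{K/2}\le\eta\epsilon,\qquad \sqrt\kappa\le\gamma e_t/8,
\end{equation}
and that the last term in Lemma~\ref{lem:mask} is at most $\eta\epsilon/2$.

We work on the event that the conclusion of Lemma~\ref{lem:mask} holds, and that those of Lemmas~\ref{lem:fiber} and~\ref{lem:atom} hold in every round in which their hypotheses do. By a union bound, this event fails with probability at most $1/(2m)$. We show by induction that $\Delta=\X^*-\X^t$ satisfies $\|\Delta\|_2\le e_t$. This is true for $t=0$. Assume it for an executed round $t$. Then $\|\X^t\|_2\le2\alpha$, and both $\X^t$ and $\Delta$ have multilinear rank at most $r_*$.

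\emph{Feasibility.} We have $\|\G\|_2\le\beta e_t/2+\sqrt\kappa\le\epsilon$. By Lemma~\ref{lem:mask},
\[
\|\G-\G'\|_2\le\eta\epsilon,\qquad\|\G'-\G''\|_2\le\eta\epsilon .
\]
By Lemmas~\ref{lem:fiber} and~\ref{lem:atom} and (\ref{cond}), the choice $\mathcal{H}=\G'$, $\mathcal{E}=\G''-\G'$, $\mathbf{D}_k=\mathbf{D}_k^*$ satisfies (\ref{sdp}).

\emph{Accuracy of any solution.} Let $(\mathcal{H},\mathcal{E},\mathbf{D}_k)$ be the solution found. Put
\[
\mathcal{A}=\G'-\mathcal{H},\qquad\mathcal{A}'=\G''-\mathcal{H}-\mathcal{E},\qquad\mathbf{T}_k=\bG_k+\tfrac12(\mathbf{D}_k+\mathbf{D}^*_k).
\]
Each $\mathbf{T}_k$ has the form required in Lemma~\ref{lem:det}, with total weight at most $\tau$. Moreover,
\[
\bS_k(\mathcal{A})\preceq2\bS_k(\G')+2\bS_k(\mathcal{H})\preceq4(\mathbf{T}_k+\lambda\bI),\qquad|\langle\mathcal{A}',\phi\rangle|\le2\delta,\qquad\|\mathcal{A}-\mathcal{A}'\|_2\le2\eta\epsilon .
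\]
Since $\sqrt{r_*\lambda}=\eta\epsilon$, Lemma~\ref{lem:det}, (\ref{cond}) and the bound on $\G-\G'$ give
\begin{equation}\label{acc}
|\langle\G-\mathcal{H},\Delta\rangle|\le(2K+5)\eta\epsilon e_t .
\end{equation}

\emph{The projection.} Since $\|\Pi\X^t-\X^t\|_2\le\|\Delta\|_2$, we have $\|\mathcal{F}\|_2\le2\epsilon$. Let $\bP_k$ project mode $k$ onto the enlarged $V_k$. Then
\[
\Delta-\mathsf{P}\Delta=\sum_k\bP_1\cdots\bP_{k-1}(\bI-\bP_k)\Delta .
\]
The mode-$k$ fibers of $\X^t$ lie in $V_k$, so $(\bI-\bP_k)\Delta=(\bI-\bP_k)\X^*$. The $k$-th summand thus has mode-$k$ rank at most $r$, and its mode-$k$ fibers are orthogonal to $V_k$. By the choice of $V_k$, $\|(\bI-\bP_k)\mathbf{F}_{(k)}\|\le\|\mathcal{F}\|_F/\sqrt{r_1}$. Therefore,
\begin{equation}\label{proj}
|\langle\mathcal{F}-\mathsf{P}\mathcal{F},\Delta\rangle|\le K\sqrt{r/r_1}\,\|\mathcal{F}\|_2\|\Delta\|_2\le2K\eta\epsilon e_t .
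\end{equation}

\emph{Descent.} The function $\tilde\psi(x)=\psi(\Pi x)+\gamma(x-\Pi x)$ has slope at least $\gamma$ on the whole line, and
\[
\G+\gamma(\Pi\X^t-\X^t)=\big(\tilde\psi(\X^*)-\tilde\psi(\X^t)\big)+\big(\mathcal{P}-\psi(\X^*)\big).
\]
With (\ref{cond}), (\ref{acc}) and (\ref{proj}), this yields
\[
\langle\mathsf{P}\mathcal{F},\Delta\rangle\ge\gamma\|\Delta\|_2^2-\sqrt\kappa\,e_t-(4K+5)\eta\beta e_t^2\ge\gamma\|\Delta\|_2^2-\gamma e_t^2/4 .
\]
Since $2\mu\gamma\le1$ and $4\mu^2\beta^2=\mu\gamma/2$,
\[
\|\X^*-\X^{t+1}\|_2^2\le(1-2\mu\gamma)\|\Delta\|_2^2+\tfrac12\mu\gamma e_t^2+4\mu^2\beta^2e_t^2\le(1-\mu\gamma)e_t^2=e_{t+1}^2 .
\]
This completes the induction.

Clipping cannot increase the error, so the stopping rule gives the stated bound. After accounting for the redrawing step, the failure probability is at most $1/m$. The squared error never exceeds $4\alpha^2$, and $1/m\le\Rs$, so the bound also holds in expectation.
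\end{IEEEproof}

\subsection{Proof of Theorem 2}
\begin{IEEEproof}
For the lower bounds we use Assouad's method, as applied to adaptive measurements in \cite{ACD13}. Assume $n_1=n$, and divide each index set into $r$ nearly equal groups. Fixing the first index and the group of the second index partitions the entries into $d=rn$ blocks. A tensor that is constant on these blocks has CP rank at most $r$. Fixing the group of every index instead gives $d=r^K$ blocks, and a tensor that is constant on them has multilinear rank at most $r$. In both partitions, every block has at least $2^{-K}N/d$ entries.

For $\sigma\in\{\pm1\}^d$, let the tensor equal $a\sigma_i$ on block $i$, where $a^2=c\min(1,d/m)$. Let $P_\sigma$ be the law of the procedure's transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. A measurement in block $i$ contributes at most $Ca^2$ to $\mathrm{KL}(P_\sigma\|P_{\sigma^i})$, and other measurements contribute nothing. The chain rule gives $\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le Ca^2m$. By Pinsker's inequality, the total variation distance between $P_\sigma$ and $P_{\sigma^i}$ is at most $1/2$ on average over $i$, when $c$ is small.

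Now let $\sigma$ be uniform. The sign of the mean of $\hat\X$ on block $i$ differs from $\sigma_i$ with probability at least $1/4$, on average over $i$. Each such mistake contributes at least $2^{-K}a^2/d$ to the squared error. The risk is thus at least $2^{-K}a^2/4$. The two partitions give the two lower bounds.

For the upper bound, let $\ell=\max(1,\lfloor m/(2N)\rfloor)\le L$ and $\pi=\min(1,m/(2\ell N))$. Select each entry with probability $\pi$ and measure it $\ell$ times, redrawing as before. The expected number of measurements is $m'=\pi\ell N\in[m/4,m/2]$. Minimize $\sum(\boldsymbol{1}_{[Y_{I,j}>1]}-\psi(\X_I))^2$ over the net of $\Sml$ from Lemma~\ref{lem:tools}(d).

For a fixed $\X$, put $s=\|\psi(\X)-\psi(\X^*)\|_2^2$. Because $\ell=1$ or $\pi=1$, the excess loss of $\X$ over $\X^*$ is a sum of independent terms bounded by one. Its mean is $m's$ and its variance is at most $4m's$. By Bernstein's inequality and a union bound, with high probability it differs from its mean by at most $m's/2+Ch(rn+r^K)$ throughout the net. Comparing the minimizer with the net point nearest to $\X^*$ gives $s\le Ch\Rs$. The claim follows from $\dot\psi\ge\gamma$.
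\end{IEEEproof}

\subsection{Supporting lemma used in the proof of Theorem 3}
Let $\U=u_1\circ\dots\circ u_K$, where $u=(u_1,\dots,u_K)$ is uniform on $\{\pm1\}^{n_1+\dots+n_K}$. We write $\E_\X$ for expectation when the true tensor is $\X$.

Lemma~\ref{lem:low} shows that a low-degree procedure that is accurate at $\X_0$ barely responds to the perturbation $\rho\,\U$. Comparing risks in this way follows \cite{BL96}. To handle adaptivity, we bound the Fourier coefficients of the likelihood ratio along each run of the procedure, one degree at a time. A related martingale induction is used for parity decision trees in \cite{GTW21}.

\begin{lemma}\label{lem:low}
Under the assumptions of Theorem~\ref{thm:low}, let $\|\X_0\|_\infty\le\alpha-\rho$. Every $(m,L)$-procedure of degree at most $D$ satisfies
\[
\E_u\,\E_{\X_0+\rho\U}\langle\hat\X,\U\rangle\le\Big(\frac1r\,\E_{\X_0}\|\hat\X-\X_0\|_2^2\Big)^{1/2}.
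\]
\end{lemma}
\begin{IEEEproof}
We may assume that the procedure reads exactly $m$ distinct cells. Let $I_1,\dots,I_m$ be their entries.

\emph{Step 1: the likelihood ratio.} Consider a cell at entry $I$ with value $l$, and put $x=(\X_0)_I$. Its likelihood ratio between $\X_0+\rho\U$ and $\X_0$ is $1+a+a'\U_I$, where
\[
a=\frac{f_l(x+\rho)+f_l(x-\rho)-2f_l(x)}{2f_l(x)},\qquad a'=\frac{f_l(x+\rho)-f_l(x-\rho)}{2f_l(x)} .
\]
Both terms have mean zero under $\X_0$. They satisfy $|a|\le\bar a:=C\rho^2$ and $|a'|\le\bar a':=C\rho$. For small $c$ in (\ref{rho}), $\bar a+\bar a'\le1$.

Expand the product of these ratios over the whole table as a sum over sets of cells, and integrate it against $\hat\X-\X_0$ under $\X_0$. A set of more than $D$ cells contributes zero, because each summand of $\E[\hat\X\mid Y]-\X_0$ is independent of one of its cells. Next, condition on the procedure's randomness and its transcript. The unread cells remain independent with their original laws, so every product that contains an unread cell has conditional mean zero.

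Let $a_i,a_i'$ belong to the $i$-th cell read. Let $\sigma_d^t(u)$ be the elementary symmetric polynomial of degree $d$ in the numbers $a_i+a_i'\U_{I_i}$, $i\le t$. We have shown that
\[
\E_{\X_0+\rho\U}[\hat\X-\X_0]=\E_{\X_0}\Big[(\hat\X-\X_0)\sum_{d=0}^D\sigma_d^m(u)\Big].
\]
Identify the characters of the cube with vectors $\chi$ over $\mathbb{F}_2$. The function $u\mapsto\U_I$ is a nonzero character $\chi_I$, and these characters are distinct. Let $Z_d^t(\chi)$ be the Fourier coefficient of $\sigma_d^t$ at $\chi$, and define a tensor by $\mathcal{Z}_I=\sum_{d=1}^DZ_d^m(\chi_I)$. Since $\E_u\U=0$,
\[
\E_u\E_{\X_0+\rho\U}\langle\hat\X,\U\rangle=\E_{\X_0}\langle\hat\X-\X_0,\mathcal{Z}\rangle .
\]
By the Cauchy--Schwarz inequality, it suffices to prove $\E_{\X_0}\|\mathcal{Z}\|_2^2\le1/r$. From now on, the data are drawn under $\X_0$.

\emph{Step 2: a bound along each run.} For $d\ge1$, we have $Z_d^0=0$ and
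\[
Z_d^t(\chi)-Z_d^{t-1}(\chi)=a_tZ_{d-1}^{t-1}(\chi)+a_t'Z_{d-1}^{t-1}(\chi+\chi_{I_t}).
\]
The entry $I_t$ is determined before the $t$-th answer. Hence $Z_d^t(\chi)$ is a martingale in $t$, and its increments are bounded by the predictable quantities
\[
s_t=\bar a\,|Z_{d-1}^{t-1}(\chi)|+\bar a'\,|Z_{d-1}^{t-1}(\chi+\chi_{I_t})| .
\]
Put $V_t=\sum_{i\le t}s_i^2$. We always have $|Z_d^t(\chi)|\le m^d$, so $V_m\le m^{2D}$.

By Hoeffding's lemma, $\exp(\theta Z_d^t(\chi)-\theta^2V_t/2)$ is a supermartingale for each real $\theta$. Let $v=e^{-ADh}$ for a large constant $A$. Following the method of mixtures \cite{PKL04}, we average over $\theta\sim N(0,1/v)$. This shows that
\[
\sqrt{\frac{v}{V_t+v}}\,\exp\Big(\frac{Z_d^t(\chi)^2}{2(V_t+v)}\Big)
\]
is a nonnegative supermartingale that starts at one. With probability at least $1-v$, it never exceeds $1/v$. In that case,
\begin{equation}\label{selfnorm}
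q_d(\chi):=\max_{t\le m}Z_d^t(\chi)^2\le\Upsilon(V_m+v),\qquad \Upsilon=(3A+3)Dh .
\end{equation}
The coefficient $Z_d^t(\chi)$ vanishes unless $\chi$ is a sum of at most $D$ characters $\chi_I$. Thus (\ref{selfnorm}) holds for all $\chi$ and all $1\le d\le D$, outside an event of probability at most $D(N+1)^Dv$.

Define a nonnegative function on characters by
\[
w=2m\bar a^2\,\boldsymbol{1}_{\{0\}}+2\bar a'^2\sum_{t=1}^m\boldsymbol{1}_{\{\chi_{I_t}\}} .
\]
It depends on the entire run, and its total mass is at most $2m$. With $*$ denoting convolution, $V_m\le(w*q_{d-1})(\chi)$. So (\ref{selfnorm}) gives $q_d\le\Upsilon(w*q_{d-1}+v)$. Starting from $q_0=\boldsymbol{1}_{\{0\}}$, induction yields
\begin{equation}\label{conv}
q_d(\chi)\le\Upsilon^dw^{*d}(\chi)+vD(2m\Upsilon)^D .
\end{equation}

\emph{Step 3: a bound for every design.} Fix the run, and hence $w$. The polynomial
\[
\hat w(u)=2m\bar a^2+2\bar a'^2\sum_{t=1}^m\U_{I_t}
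\]
has degree at most $K$. If entry $I$ was read $L_I$ times, then $\E_u(\sum_t\U_{I_t})^2=\sum_IL_I^2\le mL$. Since $\rho^2\sqrt m\le1$, we obtain
\[
(\E_u\hat w^2)^{1/2}\le C\big(m\rho^4+\rho^2\sqrt{mL}\big)\le C\rho^2\sqrt{mL}.
\]
The hypercontractive inequality \cite[Thm.~9.21]{OD14} states that a polynomial of degree at most $K$ on the cube has $L^q$ norm at most $(q-1)^{K/2}$ times its $L^2$ norm, for $q\ge2$. The average $\bar\U=N^{-1}\sum_I\U_I$ has $\E_u\bar\U^2=1/N$. Therefore, for $1\le d\le D$,
\begin{equation}\label{hyper}
\frac1N\sum_Iw^{*d}(\chi_I)=\E_u[\hat w^d\,\bar\U]\le\frac{(\E_u\hat w^{2d})^{1/2}}{\sqrt N}\le\frac{\big(CD^{K/2}\rho^2\sqrt{mL}\big)^d}{\sqrt N}.
\end{equation}

\emph{Step 4: conclusion.} We have $\mathcal{Z}_I^2\le\sum_{d=1}^D2^dq_d(\chi_I)$. On the exceptional event, we use $\mathcal{Z}_I^2\le D^2m^{2D}$ instead. By (\ref{conv}) and (\ref{hyper}),
\[
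\E_{\X_0}\|\mathcal{Z}\|_2^2\le\frac1{\sqrt N}\sum_{d=1}^D\big(2C\Upsilon D^{K/2}\rho^2\sqrt{mL}\big)^d+v\Big(2^{D+1}D(2m\Upsilon)^D+D^3(N+1)^Dm^{2D}\Big).
\]
Since $D\le m$, the factor multiplying $v$ is at most $\exp((C+\log A)Dh)$. Choose $A$ so large that the second term is at most $1/(2n)$. Then choose $c$ in (\ref{rho}) so small that the ratio of the geometric sum is at most $1/3$. The total is at most $1/(2\sqrt N)+1/(2n)\le1/r$.
\end{IEEEproof}

\subsection{Proof of Theorem 3}
\begin{IEEEproof}
Because $r^4\le mL$, we have $r\rho\le\sqrt c\le\alpha$. Hence $\rho$ times any sum of at most $r$ sign tensors belongs to $\Scp$. Let $R$ be the largest risk over this finite family. We may assume that $R$ is finite.

Draw independent uniform sign tensors $\U_1,\dots,\U_r$, and let $\X^*=\rho\sum_i\U_i$. Then $\E\|\X^*\|_2^2=r\rho^2$. For each $i$, condition on the other sign tensors and apply Lemma~\ref{lem:low} with $\X_0=\X^*-\rho\U_i$. This gives $\E\langle\hat\X,\U_i\rangle\le\sqrt{R/r}$. Therefore,
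\[
r\rho^2=\E\langle\X^*-\hat\X,\X^*\rangle+\rho\sum_{i=1}^r\E\langle\hat\X,\U_i\rangle\le\rho\sqrt{rR}+\rho\sqrt{rR}.
\]
It follows that $R\ge r\rho^2/4$.
\end{IEEEproof}

\end{document}
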